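# The Exact Minimax Error of Sparse Instrumental Variable Regression with an Estimated First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sparse linear model with $p\ge n$ endogenous regressors. The first stage is fitted by any method on separate observations, with root mean squared error at most $T_1$ for each regressor. Data and fitted values are i.i.d. and sub-Gaussian, and given the instruments the structural error has mean zero and variance at most $\sigma^2$. The second-moment matrix of the true first stage has bounded eigenvalues, all at least a constant $\kappa$. The sparsity $k_2$ satisfies $k_2^2\log p=o(n)$.

If $k_2T_1^2\to0$, a polynomial-time estimator has $l_2$-error at most $\sigma\sqrt{2k_2\log(p/k_2)/(\kappa n)}$, up to any fixed factor above one, with probability tending to one. This is minimax, constant included, even for a known first stage. The result extends to $l_1$-error and to approximate sparsity. Under exact sparsity with $k_2\to\infty$, a version using exhaustive search keeps the same constant whenever $\limsup 2k_2T_1^2/\kappa<1$. If $2k_2T_1^2\ge\kappa$ and the first stage is otherwise unrestricted, no estimator is uniformly consistent.

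*JEL Classification:* C14, C31, C36

*Keywords:* endogeneity; sparse linear models; sharp minimax constant; estimated instruments; phase transition

## 1 Introduction

This paper asks how accurately a sparse coefficient vector can be estimated when the regressors are endogenous and their first stage must be learned. The main equation is
$$Y_i=X_i\beta^*+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $X_i$ is $1\times p$ and $p\ge n$. With instruments $Z_i$, the first-stage equations are
$$X_{ij}=X^*_{ij}+\eta_{ij},\qquad X^*_{ij}=E(X_{ij}\mid Z_i).\tag{2}$$
The leading example is $X^*_{ij}=Z_{ij}\pi_j^*$, with $d$ instruments per equation, of which about $k_1$ matter.

Let $T_1$ bound the root mean squared error of the fitted values $\hat X_{ij}$. Let $\sigma$ be the noise level in (1), let $\kappa$ be a lower bound on the eigenvalues of $\Sigma=E(X_i^{*T}X_i^*)$, and put $\mu=\sqrt{\log p/n}$. We measure sparsity at level $t>0$ by
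$$s(t)=\sum_{j=1}^p\min\{1,|\beta_j^*|/t\},$$
which is at most the number of nonzero coefficients.

Zhu (2018, Theorem 2.1) analyzes two-stage least squares with the Lasso in both stages. In our notation, the bounds in that theorem are
$$|\hat\beta_{H2SLS}-\beta^*|_q\le C\,s(t)^{1/q}\,t\quad(q=1,2),\qquad t\ge C\,\frac{(|\beta^*|_1+\sigma)(T_1\vee\mu)}{\kappa},\tag{3}$$
with $T_1$ of order $\sqrt{k_1\log(p\vee d)/n}$. The first-stage error thus multiplies the final error, and it is amplified by $|\beta^*|_1$.

Lin, Feng and Li (2015) and Gold, Lederer and Tao (2020) study the same plug-in estimator when the coefficients of both stages have bounded $l_1$-norms. Gautier and Rose (2021), continuing work of Gautier and Tsybakov, and Belloni, Hansen and Newey (2022) use the moment conditions directly. They reach the rate $\sqrt{k_2\log(p\vee d)/n}$ for $k_2$-sparse $\beta^*$ under sensitivity conditions on the cross moments of regressors and raw instruments. Exact minimax constants are known for the Gaussian sequence model (Donoho and Johnstone, 1994) and for exogenous isotropic Gaussian designs (Su and Candès, 2016; see also Javanmard and Montanari, 2018). We know of no such result with many endogenous regressors.

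We show that the level $t$ in (3) can be lowered to
$$\sigma\sqrt{\frac{2\log(p/k_2)}{\kappa n}},$$
and that the leading constant can be brought arbitrarily close to one. Neither $|\beta^*|_1$ nor $T_1$ appears, and $\kappa^{-1}$ becomes $\kappa^{-1/2}$. Under the assumptions of Section 2.1 there are three results.

1. If $k_2T_1^2\to0$, the bound is attained in polynomial time, under exact or approximate sparsity, without knowledge of $k_2$ (Theorem 2.1).
2. If $\beta^*$ is exactly $k_2$-sparse and $k_2\to\infty$, the same bound is attained by a search procedure whenever $\limsup 2k_2T_1^2/\kappa<1$ (Theorem 2.2).
3. The constant in the bound is optimal. Once $2k_2T_1^2\ge\kappa$, uniform consistency over the class defined by these assumptions is impossible (Theorem 2.3).

In the setting of the second result, the cost of the first stage is therefore all or nothing. It does not affect even the leading constant until it reaches the level at which it destroys consistency.

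We do not need a linear or sparse first stage, or eigenvalue conditions on the instruments. In other respects we assume more than Zhu does. Our observations are identically distributed, and our errors have conditional mean zero rather than zero correlation with the instruments. We fit the first stage on separate observations, and we require $k_2^2\log p=o(n)$. The exact constants are asymptotic.

Section 2 presents the estimators and the results, and Section 3 lists open questions. The proofs are in Appendices A and B.

**Notation.** For a vector $v$, $|v|_q$ is its $l_q$-norm and $|v|_0$ its number of nonzero entries. Its $m$th largest absolute entry is $|v|_{(m)}$, and $|v|_{[m]}$ is the $l_2$-norm of its $m$ largest absolute entries. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. For $a\in\mathbb R^n$, $|a|_n=|a|_2/\sqrt n$. A matrix $G$ has rows $G_i$, columns $Ge_j$ and largest absolute entry $|G|_\infty$. The sub-Gaussian norm is $|V|_\Psi=\sup_{r\ge1}r^{-1/2}(E|V|^r)^{1/r}$. We put $\mathrm{soft}(x,t)=\mathrm{sign}(x)(|x|-t)_+$, and "w.h.p." means with probability tending to one.

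## 2 High-dimensional IV estimation

Let $\hat X_i=\hat f(Z_i)$, where $\hat f$ was fitted on other observations and is treated as fixed. Define the sample moments
$$g(b)=\hat X^T(Y-Xb)/n.$$
Fix a large constant $A$ and a small constant $\delta\in(0,1)$. The estimator has three steps.

**Step 1 (pilot).** Compute
$$\check\beta\in\arg\min\{|b|_1:\ |g(b)|_\infty\le A\sigma\mu\}.\tag{4}$$

**Step 2 (weights).** Minimize $\max_j|We_j|_n^2$ over $W\in\mathbb R^{n\times p}$, $F\in\mathbb R^{p\times p}$ and symmetric $Q\in\mathbb R^{p\times p}$, subject to
$$\begin{gathered}
|W^T\hat X/n-I-F|_\infty\le A\mu,\qquad \max_l|Fe_l|_2\le AT_1,\\
W^TW/n\preceq AI+Q,\qquad |Q|_\infty\le A\mu,\qquad |W|_\infty\le\mu^{-1/2}.
\end{gathered}\tag{5}$$
Call the minimum $\hat\omega$, and let $W$ be a minimizer selected using $\hat X$ only.

**Step 3 (correction and thresholding).** Put
$$z=\check\beta+\frac{W^T(Y-X\check\beta)}n,\qquad \lambda_m=\sigma\sqrt{\frac{2\hat\omega}{n}\log\frac{p}{m\wedge\sqrt n}}.\tag{6}$$
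Rank the $|z_j|$ in decreasing order. If $j$ has rank $m$, set $\hat\beta_j=\mathrm{soft}(z_j,(1+\delta)\lambda_m)$.

If a program is infeasible, we set $\hat\beta=0$. Step 1 is a linear program. Step 2 is a semidefinite program, by a Schur complement. Both have polynomial size.

**Remark.** Step 1 is the Dantzig selector of Candès and Tao (2007), applied to instrumental moments in the manner of Gautier and Tsybakov. Fitting instruments on separate observations follows Angrist and Krueger (1995) and Belloni, Chen, Chernozhukov and Hansen (2012). Step 2 extends the variance-minimizing program of Javanmard and Montanari (2014); see also Zhang and Zhang (2014). Thresholding a corrected estimator appears in Javanmard and Montanari (2018) and Belloni et al. (2018). Rank-dependent thresholds come from Abramovich et al. (2006).

The additions here are the slack $F$ and the matrix inequality in (5). Bounding the bias of each $z_j$ separately would call for $k_2T_1\to0$. The matrix inequality prevents the first-stage error from being aligned with many columns of $W$ at once, and so $k_2T_1^2\to0$ suffices.

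### 2.1 Error bounds with the exact constant

We consider an arbitrary sequence of models indexed by $n$, so the conclusions are uniform over the stated classes. The constants $\rho\ge1$ and $\kappa\in(0,1]$ are fixed. All other features of the model may change with $n$.

**Assumption 2.1.** The draws $(Y_i,X_i,Z_i)$ are i.i.d., with $E(\epsilon_i\mid Z_i)=0$ and $E(\epsilon_i^2\mid Z_i)\le\sigma^2$.

**Assumption 2.2.** Conditionally on $Z_i$, $|\epsilon_i|_\Psi\le\rho\sigma$ and $\max_j|\eta_{ij}|_\Psi\le\rho$. Also, $|X_i^*a|_\Psi\le\rho|a|_2$ for all $a\in\mathbb R^p$.

The dependence among $\epsilon_i,\eta_{i1},\dots,\eta_{ip}$ is unrestricted.

**Assumption 2.3.** $\Sigma\succeq\kappa I$.

**Assumption 2.4.** For all $j$, $E(\hat X_{ij}-X^*_{ij})^2\le T_1^2$ and $|\hat X_{ij}|_\Psi\le\rho$.

**Assumption 2.5.** $p\ge n$, and the positive integer $k_2$ satisfies $k_2^2\log p=o(n)$.

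Let $\omega$ be any number with $\max_j(\Sigma^{-1})_{jj}\le\omega\le1/\kappa$. The choice $\omega=1/\kappa$ is always available. Define
$$\tau=\sigma\sqrt{\frac{2\omega\log(p/k_2)}{n}}.\tag{7}$$
From now on, $A$ is fixed and exceeds a constant depending only on $\rho$ and $\kappa$.

**Theorem 2.1 (Exact constant in polynomial time).** *Let Assumptions 2.1–2.5 hold. Suppose that $s(\tau)\le k_2$, as is the case when $|\beta^*|_0\le k_2$, and that $k_2T_1^2\to0$. Then, with probability tending to one,*
$$|\hat\beta-\beta^*|_q\le(1+2\delta)\,k_2^{1/q}\,\tau\qquad\text{for all }q\in[1,2].\tag{8}$$

The proof is in Section A.1. The estimator does not use $k_2$, $\omega$ or $|\beta^*|_1$, and it needs $T_1$ only up to a constant factor. The theorem also covers $l_r$-balls with $0<r\le1$, because $\sum_j|\beta_j^*|^r\le R$ implies $s(\tau)\le R\tau^{-r}$. A finite-sample bound for the pilot, with an unspecified constant and without Assumption 2.5, is given in Lemma A.2.

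For the sparse linear first stage, a vanishing fraction of the sample is enough to fit $\hat f$.

**Corollary 2.1 (Sparse linear first stage).** *Let Assumptions 2.1–2.3 and 2.5 hold, with $s(\tau)\le k_2$. Let $X^*_{ij}=Z_{ij}\pi_j^*$, where $|Z_{ij}a|_\Psi\le\rho|a|_2$ for all $a$. Suppose that estimates computed from $n_0$ of the $n$ observations satisfy, for a constant $C_1$,*
$$\max_j|\hat\pi_j-\pi_j^*|_2^2\le C_1k_1\log(p\vee d)/n_0\quad\text{w.h.p.}$$
*If $n_0=o(n)$ and $k_1k_2\log(p\vee d)=o(n_0)$, then the estimator computed from the remaining observations satisfies (8) w.h.p., with $1+3\delta$ in place of $1+2\delta$.*

The Lasso has this first-stage rate under the conditions of Zhu (2018, Lemma B.3 and (17)–(18)). A suitable $n_0$ exists whenever $k_1k_2\log(p\vee d)=o(n)$.

For comparison, take $k_2$ nonzero coefficients of order one and $\sigma\asymp1$. The $l_2$-bound in (3) is then of order $\sqrt{k_1k_2^3\log(p\vee d)/n}$. The bound (8) is smaller by a factor of order at least $k_2\sqrt{k_1}$.

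### 2.2 How inaccurate may the first stage be?

Define the observable matrices
$$\Gamma=\hat X^TX/n,\qquad B=W^TX/n-I.$$
With $\Delta=\beta^*-\check\beta$ and $N=W^T\epsilon/n$, equation (6) reads
$$z=\beta^*+N+B\Delta.\tag{9}$$
When $k_2T_1^2$ is of constant order, our bound on $B\Delta$ is as large as the target error. However, $B\Delta$ turns out to be governed by the entries of $\Delta$ on a collection of index sets far smaller than the collection of all supports. Moment conditions on these sets can be imposed with a much tighter tolerance.

Fix $\theta\in(0,1)$ and $J=\lceil\theta^{-2}\rceil$. For $P\subseteq\{1,\dots,p\}$, let $\mathcal U(P)$ be the set of vectors $u\in(\theta/\sqrt{2k_2})\mathbb Z^p$ supported in $P$ with $|u|_2\le1$ and $|u|_0\le2k_2$. Define
$$S_l=\{j:|B_{jl}|>\theta/k_2\},\qquad L_G(u)=\{l:|u^TGe_l|>\theta/\sqrt{k_2}\},\tag{10}$$
and the families of sets
$$\begin{aligned}
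\mathcal F_0&=\{L_B(u):\ u\in\mathcal U(S_l),\ l\le p\},\\
\mathcal F_{i+1}&=\{P\cup L_\Gamma(u):\ P\in\mathcal F_i,\ u\in\mathcal U(P)\}.
\end{aligned}\tag{11}$$
Taking $u=0$ shows that $\mathcal F_i\subseteq\mathcal F_{i+1}$. The *refined pilot* is any $b$ with $|b|_0\le k_2$ that satisfies
$$|g(b)|_\infty\le A\sigma\mu,\qquad \max_{P\in\mathcal F_J}\ \max_{u\in\mathcal U(P)}|u^Tg(b)|\le\theta\sigma\sqrt{k_2}\,\mu.\tag{12}$$
It uses $k_2$ and is found by exhaustive search.

**Theorem 2.2 (Exact constant up to the threshold).** *Let Assumptions 2.1–2.5 hold, with $|\beta^*|_0\le k_2$ and $k_2\to\infty$. Suppose that, for a fixed $\gamma\in(0,1)$,*
$$2k_2T_1^2\le(1-\gamma)\kappa.$$
*There is $\theta=\theta(\delta,\gamma,\rho,\kappa,A)>0$ for which Steps 2 and 3, applied to the refined pilot, give an estimator satisfying (8) with probability tending to one.*

For the converse, let $\mathcal P$ be the class of all pairs of a distribution and a function $\hat f$ that satisfy Assumptions 2.1–2.4 with $|\beta^*|_0\le k_2$. Estimators may use the data, including the instruments, together with $\hat f$ and all parameters of the class. Describing a nuisance function only through the accuracy of a given fit follows Balakrishnan, Kennedy and Wasserman (2023).

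**Theorem 2.3 (Both constants are optimal).**

*(a) Let Assumption 2.5 hold and take $\omega=1/\kappa$ in (7). For any $T_1\ge0$ and any fixed $q\in[1,2]$ and $\delta\in(0,1)$,*
$$\inf_{\tilde\beta}\sup_{\mathcal P}\ P\big(|\tilde\beta-\beta^*|_q\ge(1-\delta)k_2^{1/q}\tau\big)\to1.$$

*(b) If $2k_2\le p$ and $2k_2T_1^2\ge\kappa$, then for every $n$,*
$$\inf_{\tilde\beta}\sup_{\mathcal P}\ P\Big(|\tilde\beta-\beta^*|_2\ge\frac{\sigma}{2\sqrt\kappa}\Big)\ge\frac12.$$

Part (a) is inherited from exogenous regression, and for $q=2$ it is due to Su and Candès (2016). Part (b) uses a linear Gaussian first stage that is not sparse. It shows what can be deduced from the accuracy $T_1$ alone, and it does not exclude gains from further structure in the first stage.

## 3 Future directions

For $k_2\to\infty$ with $k_2^2\log p=o(n)$, we have found the exact minimax error below the threshold $2k_2T_1^2=\kappa$ and shown that consistency fails from the threshold on. Three questions remain.

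First, we do not know whether Theorem 2.2 can be achieved in polynomial time. Second, we have not shown that $k_2^2\log p=o(n)$ is necessary. Third, the case of bounded $k_2$ with $T_1$ bounded away from zero is not covered, and the constant may depend on $T_1$ there.

## A Appendix: Main proofs

By rescaling $Y$ and $\beta^*$, we take $\sigma=1$ in Sections A.1 and A.2 and in Appendix B. Write
$$k=k_2,\qquad r=\sqrt k\,\mu,\qquad \bar T=T_1+\sqrt\mu,\qquad D=X^*-\hat X,$$
$$\Gamma^0=E(\hat X_i^TX_i^*),\qquad B^0=W^TX^*/n-I.$$
Assumption 2.5 says that $k\mu\to0$. The quantities $W$, $\hat\omega$ and $B^0$ are functions of $Z=(Z_1,\dots,Z_n)$.

The positive constants $c,C$ depend only on $\rho,\kappa,A$ and, in Section A.2, on $\gamma$. They do not depend on $\delta$ or $\theta$. Asymptotic statements are for $n$ large.

### A.1 Proof for Theorem 2.1

**Lemma A.1.** *Let Assumptions 2.1–2.5 hold and $T_1\to0$. There is an event $\mathcal E$ determined by $Z$, with $P(\mathcal E)\to1$, on which (5) is feasible and $c\le\hat\omega\le\omega+C\mu$. On $\mathcal E$, for all $l$ and all $u,v$ with at most $1/\mu$ nonzero entries,*
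$$|u^TB^0v|\le C|u|_2|v|_2,\qquad |u^TB^0e_l|\le C\bar T|u|_2,\tag{13}$$
*and $|\hat Xu|_n\le C(|u|_2+\bar T|u|_1)$. Moreover, w.h.p. $|B-B^0|_\infty\le C\mu$, and then (13) also holds for $B$.*

*Proof.* Let $W^*=X^*\Sigma^{-1}$, so that $|W^*_{ij}|_\Psi\le\rho/\kappa$. Let $W^\circ$ be $W^*$ with its entries clipped to $[-\mu^{-1/2},\mu^{-1/2}]$. Then
$$E(W^\circ_{ij}-W^*_{ij})^2\le\mu^2E(W_{ij}^{*})^6\le C\mu^2.$$

Let $\mathcal E$ be the event that every sample second moment formed from two columns of $X^*,\hat X,D,W^\circ$ is within $C\mu$ of its mean. Lemma B.1(a) gives $P(\mathcal E)\to1$. Put $F^\circ=-E(W_i^{*T}D_i)$. On $\mathcal E$, with a constant that does not depend on $A$,
$$|W^{\circ T}W^\circ/n-\Sigma^{-1}|_\infty\le C\mu,\qquad |W^{\circ T}\hat X/n-I-F^\circ|_\infty\le C\mu.$$
For a unit vector $u$, the Cauchy–Schwarz inequality gives $|u^TF^\circ e_l|\le(u^T\Sigma^{-1}u)^{1/2}T_1\le\kappa^{-1/2}T_1$. Hence $W^\circ$, $F^\circ$ and $Q=W^{\circ T}W^\circ/n-\Sigma^{-1}$ are feasible for large $A$, and $\hat\omega\le\omega+C\mu$.

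Any feasible $W$ has $(W^T\hat X/n)_{jj}\ge1-A\mu-AT_1\ge1/2$. Since $|\hat Xe_j|_n\le C$, this gives $\hat\omega\ge c$.

If $|u|_0\le1/\mu$, then $\mu|u|_1^2\le|u|_2^2$. Therefore (5) gives $|Wu|_n^2\le2A|u|_2^2$, and on $\mathcal E$ we have $|X^*u|_n\le C|u|_2$. The first bound in (13) follows.

On $\mathcal E$ we also have $|De_l|_n^2\le T_1^2+C\mu$. This gives the bound on $|\hat Xu|_n$, as well as
$$|u^TB^0e_l|\le|u^TFe_l|+A\mu|u|_1+|Wu|_n|De_l|_n\le C\bar T|u|_2.$$

Finally, $B-B^0=W^T\eta/n$. Lemma B.1(b), applied conditionally on $Z$, bounds all its entries by $C\mu$ w.h.p. Such a perturbation preserves (13), because $|u|_1\le\mu^{-1/2}|u|_2$ and $|v|_1\le\mu^{-1/2}|v|_2$. ∎

**Lemma A.2.** *Let Assumptions 2.1–2.4 hold and $\log p\le n$. With probability at least $1-C/p$,*
$$|g(\beta^*)|_\infty\le A\mu,\qquad|\Gamma-\Gamma^0|_\infty\le C\mu.\tag{14}$$
*On this event, for every $t>0$ with $s(t)\bar T^2\le c$, the pilot (4) satisfies $|\Delta|_q\le Cs(t)^{1/q}(t+\mu)$ for $q=1,2$.*

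*Proof.* Lemma B.1(a) gives (14), since $E(\hat X_i^T\epsilon_i)=0$ and $E(\hat X_i^T\eta_i)=0$. For any $v$, put $x=(v^T\Sigma v)^{1/2}\ge\sqrt\kappa|v|_2$. Then
$$v^T\Gamma^0v=x^2-E[(D_iv)(X_i^*v)]\ge x\,(x-T_1|v|_1).\tag{15}$$
The right side is at least $(x^2-T_1^2|v|_1^2)/2$. Both $\beta^*$ and $\check\beta$ are feasible in (4), so $|\Gamma\Delta|_\infty\le2A\mu$. Hence
$$|\Delta|_2^2\le C\mu|\Delta|_1+C\bar T^2|\Delta|_1^2.\tag{16}$$

Write $s=s(t)$ and $S=\{j:|\beta_j^*|>t\}$. Then $|S|\le s$ and $|\beta^*_{S^c}|_1\le st$. From $|\check\beta|_1\le|\beta^*|_1$ we get $|\Delta|_1\le2\sqrt s|\Delta|_2+2st$. Squaring and using (16) gives
$$|\Delta|_1^2\le Cs\mu|\Delta|_1+Cs\bar T^2|\Delta|_1^2+8s^2t^2.$$
For small $c$ the middle term is at most $|\Delta|_1^2/2$, so $|\Delta|_1\le Cs(t+\mu)$. Substituting into (16) gives the $l_2$-bound. ∎

The next lemma applies to either pilot.

**Lemma A.3.** *Let the conditions of Lemma A.1 hold and $s(\tau)\le k$. There is $\xi=\xi(\delta,\rho,\kappa,A)>0$ such that, if $|B\Delta|_{[k]}\le\xi r$ w.h.p., then (8) holds w.h.p.*

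*Proof.* Work on $\mathcal E$ and write $R=B\Delta$. Because $p\ge n$, both $\tau$ and every $\lambda_m$ lie between $c\mu$ and $C\mu$. Also $\lambda_k\le(1+o(1))\tau$.

The set $S=\{j:|\beta_j^*|>\lambda_p\}$ is determined by $Z$ and has at most $Ck$ elements. Since $E(N_j^2\mid Z)\le\hat\omega/n$, Markov's inequality gives $|N_S|_2\le r(\log p)^{-1/4}$ w.h.p. By Lemma B.2, w.h.p.
$$|N|_{(m)}\le(1+\delta/3)\lambda_m\quad\text{for all }m.\tag{17}$$
The rest of the proof is deterministic. Put $K=Mk$, where the integer $M\ge3$ is chosen below.

*Coordinates of rank above $K$ are set to zero.* Let $m>K$ and $m'=\lceil m/3\rceil$, so that $m'>k$. From $s(\tau)\le k$ we get $|\beta^*|_{(m')}\le\tau k/m'\le3\tau/M$. Also $|R|_{(m')}\le\xi\mu$, and $\lambda_{m'}\le(1+o(1))\lambda_m$ uniformly in $m$. By (9) and (17),
$$|z|_{(m)}\le|\beta^*|_{(m')}+|R|_{(m')}+|N|_{(m')}\le\frac{3\tau}M+\xi\mu+\Big(1+\frac\delta2\Big)\lambda_m.$$
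This is at most $(1+\delta)\lambda_m$ once $M$ is large and $\xi$ is small.

*Reduction to one threshold.* Let $H$ be the set of indices of rank at most $K$. Put $t=(1+\delta)\lambda_K$ and $\bar\beta_j=\mathrm{soft}(z_j,t)$. Both $\hat\beta$ and $\bar\beta$ vanish off $H$. Since $K\le\sqrt n$,
$$\sum_{m\le K}(\lambda_m-\lambda_K)^2\le\sum_{m\le K}(\lambda_m^2-\lambda_K^2)=\frac{2\hat\omega}n\sum_{m\le K}\log\frac Km\le\frac{2\hat\omega K}n=o(r^2).$$
Thus $|\hat\beta-\bar\beta|_2=o(r)$. By (17), the same display gives $\sum_j(|N_j|-t)_+^2=o(r^2)$.

*The error at one threshold.* For real $b$ and $e$,
$$|\mathrm{soft}(b+e,t)-b|\le\min\{t+|e|,\ |b|+(|e|-t)_+\}.$$
The second bound holds because $\mathrm{soft}(b+e,t)$ lies between $\mathrm{soft}(e,t)$ and $\mathrm{soft}(e,t)+b$.

Use the first bound when $|\beta_j^*|>t$, which implies $j\in S$. Use the second for the other indices in $H$. For all remaining indices the error is $|\beta^*_j|\le t$. We obtain
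$$|\hat\beta_j-\beta_j^*|\le(|\beta_j^*|\wedge t)+h_j,$$
where $h$ is supported on $S\cup H$ and
$$|h|_2\le|R_{S\cup H}|_2+o(r)\le(C\sqrt M\,\xi+o(1))\,r.$$
Since $|S\cup H|\le CMk$, Hölder's inequality gives $|h|_q\le(CM\xi+o(1))k^{1/q}\tau$ for all $q\in[1,2]$.

Finally, $\sum_j(|\beta_j^*|\wedge t)^q\le k(t\vee\tau)^q$ and $t\vee\tau\le(1+\delta+o(1))\tau$. Choosing $\xi$ with $CM\xi\le\delta/2$ proves (8). ∎

**Proof of Theorem 2.1.** Here $k\bar T^2\to0$. Lemma A.2 with $t=\tau$ gives $|\Delta|_1\le Ck\mu$ w.h.p. The second bound in (13), applied to $B$, then gives
$$|B\Delta|_{[k]}\le C\bar T|\Delta|_1\le C\sqrt k\,\bar T\,r=o(r).$$
Lemma A.3 completes the proof. ∎

**Proof of Corollary 2.1.** Condition on the first $n_0$ observations. We have $|\hat X_{ij}-X^*_{ij}|_\Psi\le\rho|\hat\pi_j-\pi_j^*|_2$. So w.h.p. Assumption 2.4 holds with $2\rho$ in place of $\rho$ and
$$T_1^2=2\rho^2C_1k_1\log(p\vee d)/n_0=o(1/k_2).$$
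Replacing $n$ by $n-n_0$ increases $\tau$ by a factor $1+o(1)$, and $s(\cdot)$ is nonincreasing. Theorem 2.1 applies. ∎

### A.2 Proof for Theorem 2.2

Now $T_1\to0$ and $\bar T\le C/\sqrt k$. We work on the events in Lemma A.1 and (14).

If $|v|_0\le2k$, then $T_1|v|_1\le\sqrt{1-\gamma}\,x$ in (15), so $v^T\Gamma^0v\ge\gamma\kappa|v|_2^2/2$. If $|u|_0\le2k$, then $E(\hat X_iu)^2\le C|u|_2^2$. The eigenvalues of $\Sigma$ are at most $2\rho^2$, so the Cauchy–Schwarz inequality gives
$$|u^T\Gamma^0|_2\le C|u|_2.\tag{18}$$
Using $k\mu\to0$ and (13), we have for all $2k$-sparse $u,v$ and all $l$,
$$v^T\Gamma v\ge c|v|_2^2,\qquad|u^T\Gamma v|+|u^TBv|\le C|u|_2|v|_2,\qquad|u^TBe_l|\le\frac{C|u|_2}{\sqrt k}.\tag{19}$$

**Lemma A.4.** *For each fixed $\theta$, w.h.p. $\beta^*$ satisfies (12).*

*Proof.* The first constraint is part of (14). The families $\mathcal F_i$ depend on $\eta$, which is correlated with $\epsilon$, so we cover them by families that depend on $Z$ only.

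Define $S_l^0$, $L^0_{B}(u)$ and $L^0_{\Gamma}(u)$ as in (10), with $B^0,\Gamma^0$ in place of $B,\Gamma$ and with both cutoffs halved. Build families $\mathcal F_i^0$ from them as in (11), keeping the same sets $\mathcal U(\cdot)$.

The entries of $B-B^0$ and $\Gamma-\Gamma^0$ are at most $C\mu=o(1/k)$ in absolute value, and every $u\in\mathcal U(P)$ has $|u|_1\le\sqrt{2k}$. Hence
$$S_l\subseteq S_l^0,\qquad L_B(u)\subseteq L_B^0(u),\qquad L_\Gamma(u)\subseteq L_\Gamma^0(u).$$
The set $\mathcal U(P)$ increases with $P$. By induction, each member of $\mathcal F_i$ is contained in a member of $\mathcal F_i^0$.

Next we count, on $\mathcal E$. If $S_l^0$ contains $m\le1/\mu$ indices, the second bound in (13) gives $m\theta^2/(4k^2)\le C/k$. Since $Ck/\theta^2=o(1/\mu)$, it follows that $|S_l^0|\le Ck/\theta^2$. In the same way, the first bound in (13) gives $|L^0_B(u)|\le Ck/\theta^2$, and (18) gives $|L_\Gamma^0(u)|\le Ck/\theta^2$.

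An element of $\mathcal U(P)$ is described by an integer vector on $P$ with $l_1$-norm at most $2k/\theta$. Therefore $|\mathcal U(P)|\le2^{2|P|+2k/\theta}$. There are $p$ choices of $l$ and $J$ rounds in (11), so
$$\mathcal V=\bigcup_{P\in\mathcal F_J^0}\mathcal U(P)\quad\text{satisfies}\quad\log|\mathcal V|\le\log p+C_\theta k,$$
where $C_\theta$ does not depend on $n$.

The set $\mathcal V$ is determined by $Z$, and Lemma A.1 gives $|\hat Xu|_n\le C$ for $u\in\mathcal V$. Apply Lemma B.1(b) conditionally on $Z$, with a union bound. W.h.p.,
$$\max_{u\in\mathcal V}|u^Tg(\beta^*)|\le C\sqrt{\frac{\log p+C_\theta k}{n}}=Cr\sqrt{\frac1k+\frac{C_\theta}{\log p}}=o(r).$$
This is eventually below $\theta r$. ∎

**Lemma A.5.** *If (19) holds and both $\beta^*$ and $\check\beta$ are $k$-sparse solutions of (12), then $|B\Delta|_{[k]}\le C\sqrt\theta\,r$.*

*Proof.* The vector $\Delta$ is $2k$-sparse, and $\Gamma\Delta=g(\check\beta)-g(\beta^*)$. By (19) and (12), $c|\Delta|_2^2\le2A\mu|\Delta|_1$. Hence
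$$|\Delta|_2\le Cr,\qquad|\Delta|_1\le C\sqrt k\,r.$$
We use the following fact twice. If $a$ is a $2k$-sparse unit vector supported in $P$, then rounding its entries toward zero gives $u\in\mathcal U(P)$ with $|u-a|_2\le\theta$ and $|u-a|_0\le2k$.

*First claim: $|\Delta_P|_2\le C\theta r$ for every $P\in\mathcal F_0$.* The argument is an energy increment, of the kind used in regularity lemmas (Frieze and Kannan, 1999).

Assume $\Delta_P\ne0$ and put $P_0=P$. Given $P_i\in\mathcal F_i$, let $u_i$ be the rounding of $\Delta_{P_i}/|\Delta_{P_i}|_2$, and put $P_{i+1}=P_i\cup L_\Gamma(u_i)\in\mathcal F_{i+1}$. The sets $P_{i+1}\setminus P_i$ are disjoint, so some $i<J$ has $|\Delta_{P_{i+1}\setminus P_i}|_2\le\theta|\Delta|_2$. For this $i$, write
$$u_i^T\Gamma\Delta=u_i^T\Gamma\Delta_{P_i}+u_i^T\Gamma\Delta_{P_{i+1}\setminus P_i}+u_i^T\Gamma\Delta_{P_{i+1}^c}.$$

- The left side is at most $2\theta r$, by (12).
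- The first term on the right is at least $c|\Delta_{P_i}|_2-C\theta r$, by (19).
- The second is at most $C\theta r$ in absolute value, by (19).
- The third is at most $\theta|\Delta|_1/\sqrt k\le C\theta r$ in absolute value, by the definition of $L_\Gamma(u_i)$.

Thus $|\Delta_P|_2\le|\Delta_{P_i}|_2\le C\theta r$.

*Second claim: $|a^TB\Delta|\le C\theta r|a|_2$ for every $k$-sparse $a$ supported in some $S_l$.* Take $|a|_2=1$, let $u$ be its rounding, and put $P=L_B(u)\in\mathcal F_0$. By (19) and the first claim,
$$|a^TB\Delta|\le|(a-u)^TB\Delta|+|u^TB\Delta_P|+\theta|\Delta|_1/\sqrt k\le C\theta r.$$

*Conclusion.* Let $H$ index the $k$ largest absolute entries of $B\Delta$, and put $y=(B\Delta)_H$. By (19), $|y|_2\le Cr$. For each $l$, split $(Be_l)_H=a+a'$, with $a$ supported in $H\cap S_l$ and $a'$ in $H\setminus S_l$. Then $|a|_2\le C/\sqrt k$ by (19), and $|a'|_2\le\theta/\sqrt k$ by the definition of $S_l$. The second claim gives
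$$|y^TBe_l|\le|a^TB\Delta|+|a'|_2|y|_2\le C\theta r/\sqrt k.$$
Therefore
$$|y|_2^2=y^TB\Delta\le|\Delta|_1\max_l|y^TBe_l|\le C\theta r^2.\qquad∎$$

**Proof of Theorem 2.2.** Take $\xi$ from Lemma A.3. The constant in Lemma A.5 does not depend on $\theta$, so we can fix $\theta$ with $C\sqrt\theta\le\xi$. By Lemma A.4, w.h.p. $\beta^*$ solves (12), so the refined pilot exists. Lemmas A.5 and A.3 then give (8). ∎

### A.3 Proof for Theorem 2.3

**Part (a).** We use the standard prior with one spike in each block. Take $\sigma=1$, $Z_i\sim N(0,I_p)$, $X_i=X_i^*=\hat X_i=\sqrt\kappa Z_i$, and independent $\epsilon_i\sim N(0,1)$. Form $k$ disjoint blocks of $\lfloor p/k\rfloor$ indices. In each block, independently, give one uniformly chosen coefficient the value $a=(1-\delta)\tau$. All other coefficients are zero.

Fix a block, with chosen index $j^*$, and reveal the coefficients outside it. Subtracting their contribution leaves $y=ax_{j^*}+\epsilon$, where $x_j=Xe_j$. The posterior probability $w_j$ of index $j$ is proportional to $e^{\ell_j}$, with
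$$\ell_j=ax_j^Ty-a^2|x_j|_2^2/2.$$

Put $\ell=\log(p/k)$, so that $a^2\kappa n=2(1-\delta)^2\ell$. Since $\log p=o(n)$, we have $|y|_2^2=n(1+o_p(1))$, and $|x_j|_2^2=\kappa n(1+o_p(1))$ uniformly in $j$. Given $y$ and $j^*$, the variables $x_j^Ty$ with $j\ne j^*$ in the block are independent $N(0,\kappa|y|_2^2)$. Their maximum is $\sqrt{2\kappa n\ell}\,(1+o_p(1))$. Hence
$$\frac{\ell_{j^*}}{\ell}\to_p(1-\delta)^2,\qquad\max_{j\ne j^*}\frac{\ell_j}{\ell}\to_p2(1-\delta)-(1-\delta)^2.$$
The second limit is larger, so $w_{j^*}\to_p0$. Since $E\sum_jw_j^2=Ew_{j^*}$, it follows that $E\max_jw_j\to0$.

For any estimator, let $H$ be the set of indices in the block with $|\tilde\beta_j|>\delta a$. The block contributes at least $((1-\delta)a)^q$ to $|\tilde\beta-\beta^*|_q^q$ unless $j^*\in H$ and $|H|\le1+\delta^{-2}$. This exception has probability at most $(1+\delta^{-2})E\max_jw_j=o(1)$, uniformly over estimators.

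By Markov's inequality, w.h.p. at most $\delta k$ blocks are exceptional. Then $|\tilde\beta-\beta^*|_q\ge(1-\delta)^3k^{1/q}\tau$. Since $\delta$ is arbitrary, (a) follows.

**Part (b).** Let $v_1$ and $v_2$ have disjoint supports of size $k$, with nonzero entries $(2k)^{-1/2}$. Then $v=v_1+v_2$ is a unit vector. Let $Z_i=(Z_i',Z_i'')\sim N(0,I_{p+d})$, and let $V_i\sim N(0,1)$ be independent of $Z_i$. For a unit vector $w\in\mathbb R^d$, put $U_i=Z_i''w$ and
$$\hat X_i=\sqrt\kappa\,Z_i'(I-vv^T),\qquad X_i^*=\hat X_i+\sqrt\kappa\,U_iv^T,\qquad\eta_i=\sqrt\kappa\,V_iv^T.$$
Then $\Sigma=\kappa I$ and $E(\hat X_{ij}-X^*_{ij})^2\le\kappa/(2k)\le T_1^2$.

Consider the two specifications
$$\beta^+=\frac{\sigma}{\sqrt\kappa}v_1,\quad\epsilon_i=-\sigma V_i;\qquad\qquad\beta^-=-\frac\sigma{\sqrt\kappa}v_2,\quad\epsilon_i=\sigma V_i.$$
Both belong to $\mathcal P$ for every $w$, with the same function $\hat f$. Since $\hat X_iv=0$, we have $\hat X_i\beta^+=\hat X_i\beta^-$. The observations are therefore $Z_i$ and
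$$X_i=\hat X_i+\sqrt\kappa\,(U_i+V_i)v^T,\qquad Y_i=\hat X_i\beta^+\pm\frac\sigma2(U_i-V_i).$$

Draw $w$ uniformly from the sphere, and let $d\to\infty$ with $n$ fixed. Given $Z$, the vector $U=(U_1,\dots,U_n)^T$ has the law of
$$(Z''Z''^T/d)^{1/2}\,\sqrt d\,(w_1,\dots,w_n)^T.$$
The matrix factor tends to $I_n$ in probability. The density of $\sqrt d\,(w_1,\dots,w_n)$ is proportional to $(1-|x|_2^2/d)_+^{(d-n-2)/2}$ and tends to the standard normal density. By Scheffé's lemma, the joint law of $(Z,U)$ is within $o(1)$ in total variation of the law under which $U\sim N(0,I_n)$ is independent of $Z$.

Under that law, $Z$, $U+V$ and $U-V$ are independent and $U-V$ is symmetric. The two signs then give the same distribution of the data. So the total variation distance between the two mixtures tends to zero.

Since $|\beta^+-\beta^-|_2=\sigma/\sqrt\kappa$, no estimate is at distance less than $\sigma/(2\sqrt\kappa)$ from both vectors. The two error probabilities thus sum to at least $1-o(1)$, which proves (b). ∎

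## B Technical lemmas

The first lemma states the inequalities of Bernstein and Hoeffding in the form we use. See Vershynin (2012, Propositions 5.16 and 5.10), and also Zhu (2018, Lemma B.1).

**Lemma B.1.** *There are universal constants $C,c>0$ with the following properties.*

*(a) Let $(V_i,V_i')$ be i.i.d. with $|V_i|_\Psi\le a$ and $|V'_i|_\Psi\le a'$, and let $\log p\le n$. With probability at least $1-2p^{-3}$,*
$$\Big|\frac1n\sum_iV_iV_i'-E(V_1V_1')\Big|\le Caa'\mu.$$

*(b) Let $V_i$ be independent and centered with $|V_i|_\Psi\le a$. For fixed $b\in\mathbb R^n$ and $x>0$,*
$$P\Big(\Big|\sum_ib_iV_i\Big|>xa|b|_2\Big)\le3e^{-cx^2}.$$

The second lemma supplies the exact constant. It makes no assumption on the dependence between the coordinates of $N$.

**Lemma B.2.** *Under the conditions of Lemma A.1, inequality (17) holds w.h.p.*

*Proof.* Condition on $Z$, in the event $\mathcal E$, and put $\nu=\sqrt{\hat\omega/n}$. By Taylor's formula and Assumptions 2.1–2.2,
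$$\log E(e^{b\epsilon_i}\mid Z)\le(1+C|b|)\,b^2/2\qquad\text{for }|b|\le1.$$

For $0\le x\le2\sqrt{\log p}$, write $xN_j/\nu=\sum_ib_i\epsilon_i$ with $b_i=xW_{ij}/\sqrt{n\hat\omega}$. Then $\sum_ib_i^2\le x^2$, and the last constraint in (5) gives $|b_i|\le C\sqrt\mu$. The Chernoff bound yields
$$P(|N_j|>\nu x\mid Z)\le2\exp\{-(1-C\sqrt\mu)\,x^2/2\}.$$

For $m\le\sqrt n$, take $x=(1+\delta/4)\lambda_m/\nu$, which is at most $2\sqrt{\log p}$. Markov's inequality for the number of exceedances gives
$$P\big(|N|_{(m)}>(1+\delta/4)\lambda_m\mid Z\big)\le\frac{2p}m\Big(\frac mp\Big)^{1+\delta/4}\le2p^{-\delta/8}.$$
Since $p\ge n$, the sum of these bounds over the powers of two $m\le\sqrt n$ tends to zero.

For a general $m$, let $m_0$ be the largest power of two not exceeding $m\wedge\sqrt n$. Then $|N|_{(m)}\le|N|_{(m_0)}$, and $\lambda_{m_0}\le(1+o(1))\lambda_m$ uniformly in $m$. This proves (17). ∎
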